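# Variation bounding of infinitely many orders: a gap theorem for Hankel operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which discrete-time systems with exponentially bounded impulse response have a Hankel operator that is $k$-variation bounding for infinitely many orders $k_1<k_2<\cdots$. The answer depends on the gaps between the orders. If $k_{j+1}/k_j$ is bounded, the transfer function continues analytically to $\mathbb C\setminus[0,\infty)$. Inside its circle of meromorphy, it is then a relaxation system up to a sign and an analytic term. For every sequence with unbounded ratios, we construct a stable system that is strictly variation bounding at all these orders and has a circle as natural boundary. Under a polynomial growth condition, we characterize the systems completely, regardless of the gaps. We also show that, for impulse responses that tend to zero subexponentially, variation bounding of a single order implies variation diminishing. A semi-infinite thermal chain illustrates the results.

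## I. INTRODUCTION

Relaxation systems are superpositions of first-order lags with nonnegative poles and weights, and they model diffusion and other processes without oscillation [1]. They are also the systems whose Hankel operator diminishes variation, i.e., the number of sign changes, in an order-preserving way. Imposing this only on inputs with at most $k$ sign changes gives a nested family of classes that starts at the externally positive systems [2].

A weaker requirement is *$k$-variation bounding*: inputs with at most $k$ sign changes produce outputs with at most $k$ sign changes. Its relation to sign consistency of minors is developed in [3], [4], and Grussler and Damm [5] reduce the Hankel case to a matrix with $k+1$ rows. For finite-dimensional systems, Liu, Ashani and Grussler [6] turn the strict property into external positivity of $k+1$ compound systems. They also restrict the two dominant poles when $k=1$, and give a three-node thermal chain that is variation bounding but not variation diminishing.

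These results fix the order $k$, and the classes for different $k$ are no longer nested. The objective of this work is to find out what replaces relaxation systems as $k\to\infty$. To the best of our knowledge, this question has not been posed before. Its substance lies in infinite dimensions, since for rational transfer functions the answer turns out to be that all poles are nonnegative. For exponentially bounded impulse responses, we prove the following.

1. An infinite set of orders $k_1<k_2<\cdots$ forces analytic continuation of the transfer function to $\mathbb C\setminus[0,\infty)$ *if and only if* $\sup_j k_{j+1}/k_j<\infty$. In that case, the jump across the cut, inside the circle of meromorphy, is a measure of one sign (Theorems 1 and 2).
2. Under a polynomial growth condition, variation bounding holds for infinitely many orders if and only if it holds for all large orders. This happens exactly when multiplication by a suitable polynomial with dominant nonnegative zeros leaves a relaxation system, up to sign (Theorem 3).
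3. If the impulse response tends to zero subexponentially, then $k$-variation bounding implies $k$-variation diminishing (Theorem 4). The separation found in [6] cannot occur for such long-memory systems.

Our proofs draw on several earlier ideas. Successive removal of dominant poles is used for $k$-positive systems in [2]. The ratio condition appears in the work of Boas and Pólya [7], [8], following Bernstein: a smooth function is real analytic if its derivatives of orders $k_j$ do not change sign and $k_{j+1}/k_j$ is bounded. That conclusion is local, whereas we need a global continuation, the sign of the jump, and counterexamples with sign consistent minors. The form of our converse follows the converse gap theorems for power series [9]. Slit-plane representations under sign-change conditions on the differences of *all* orders are due to Hausdorff [10] and, for bell-shaped sequences, to Kwaśnicki and Wszoła [11]. Finally, counting negative squares of Hankel forms is a classical technique [12], [13].

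Section II collects the background. Section III contains the results and their proofs, Section IV treats the thermal chain, and Section V concludes.

## II. PRELIMINARIES

### A. Notations

We write $(k:l)=\{k,\dots,l\}$, $a_\pm=\max\{\pm a,0\}$ and $(j)_i=j(j-1)\cdots(j-i+1)$. The real polynomials of degree less than $k$ form the space $\mathcal P_k$. For $f$ analytic near the closed complex disc of radius $r$, let $\|f\|_r=\max_{|x|\le r}|f(x)|$. For a linear functional $\Lambda$ on $\mathbb R[x]$, let $\|\Lambda\|_r^*=\sup\{|\Lambda(f)|:\|f\|_r\le1\}$. Measures are nonnegative unless they are called signed.

### B. Variation diminishing maps

The variation $S^-(u)$ counts the sign changes of $u$ after zeros are deleted, with $S^-(0)=-1$. The strict variation $S^+(u)$ is the largest count obtainable by assigning signs to the zeros.

**Definition 1.** A linear map $X$ is *$k$-variation bounding* if $u\ne0$ and $S^-(u)\le k$ imply $S^-(Xu)\le k$. It is *strictly* so if they imply $S^+(Xu)\le k$. It is *$k$-variation diminishing* if it is $j$-variation bounding for all $j\in(0:k)$. Such a map is *order-preserving* if the first nonzero entries of $u$ and $Xu$ have the same sign whenever $S^-(u)=S^-(Xu)\le k$.

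### C. Total Positivity Theory

A matrix is *(strictly) $k$-sign consistent* if its $k$-minors have a common (strict) sign. It is *$k$-positive* if its minors of order at most $k$ are nonnegative. The following facts can be found in [2]–[4].

**Proposition 1.** Let $X\in\mathbb R^{n\times m}$ with $n\ge m$.

1. If $k<m$ and $X$ is strictly $k$-sign consistent, then $X$ is strictly $(k-1)$-variation bounding.
2. If $\operatorname{rank}X=m<n$ and $X$ is $(m-1)$-variation bounding, then $X$ is $m$-sign consistent.
3. If $k\le m$ and $X$ is $k$-positive, then $X$ is order-preserving $(k-1)$-variation diminishing.
4. If the first $m-1$ columns are strictly $(m-1)$-sign consistent and the $m$-minors with consecutive rows have a common strict sign, then $X$ is strictly $m$-sign consistent.

### D. System Operators

Throughout, a *system* is a real impulse response $g(t)$, $t\ge1$, with $\limsup|g(t)|^{1/t}<\infty$. Its transfer function and Hankel operator are
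$$G(z)=\sum_{t\ge1}g(t)z^{-t},\qquad(\mathcal H_gu)(t)=\sum_{\tau\ge1}g(t+\tau)u(-\tau),\quad t\ge0.$$
Inputs have finite support. Non-strict variation bounding extends by truncation to all inputs for which the sums converge. We write $H_g(t,i,j)$ for the $i\times j$ Hankel matrix with upper left entry $g(t)$.

**Proposition 2** ([5]). For any real sequence $g$, the infinite matrix $\mathcal H_g$ is (strictly) $k$-sign consistent if and only if $H_g(1,N,k)$ is so for all $N\ge k$.

We identify a system with the functional $L(x^t)=g(t+1)$ and put $\rho(L)=\limsup|g(t)|^{1/t}$. The input whose values $u(-1),u(-2),\dots$ are the coefficients of a polynomial $q$ produces the output
$$y_q(t)=L(x^tq).$$
For $r>\rho(L)$, the formula $L(f)=\frac1{2\pi i}\oint_{|z|=r}fG\,dz$ extends $L$ to functions analytic near the disc, and
$$|L(f)|\le r\max_{|z|=r}|G(z)|\,\|f\|_r.\tag{1}$$
For a polynomial $p$, the system $pL$ is $f\mapsto L(pf)$. Its transfer function differs from $pG$ by a polynomial. *Scaling* $g(t)$ by $c^{t-1}$ with $c>0$ dilates the $z$-plane and preserves all the sign properties above.

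A *relaxation system* has $G(z)=\int d\mu(x)/(z-x)$ for a finite, compactly supported measure $\mu$ on $[0,\infty)$. The *essential radius* $\rho_e$ is the infimum of all $r>0$ such that $G$ continues meromorphically to $|z|>r$. We call $|z|=\rho_e$ the circle of meromorphy.

Two classical theorems will be used. By Pringsheim's theorem, if $g$ has one sign and $\rho(L)>0$, then $\rho(L)$ is a singular point of $G$. By Hausdorff's theorem [10], if $L((1-x)^jx^t)\ge0$ for all $j,t\ge0$, then $L$ is integration against a finite measure on $[0,1]$.

## III. MAIN RESULTS

### A. Pole Cancellation

Say that $L$ has property $(V_k)$ if $S^-(y_q)\le k$ for all $q\in\mathcal P_{k+1}$. This holds whenever $\mathcal H_g$ is $k$-variation bounding. We begin with an elementary cancellation step.

**Lemma 1.** Let $L$ have property $(V_k)$ with $k\ge1$, and let $\rho=\rho(L)$. Then $(\rho-x)L$ has property $(V_{k-1})$. If $g$ has infinite support, then $g$ eventually has a strict sign and $g(t+1)/g(t)\to\rho$.

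*Proof.* First let $g$ have infinite support. Since $y_1$ and $y_{x-1}$ have finite variation, $y_1$ is eventually monotone and of one sign. Hence it eventually has a strict sign, say positive. For each real $a$, the sequence $y_{x-a}(t)/y_1(t)=y_1(t+1)/y_1(t)-a$ has finite variation. The ratio therefore converges in $[0,\infty]$, and its limit must be $\rho$. It follows that $y_f/y_1\to f(\rho)$ for every polynomial $f$.

Let $f=(\rho-x)q$ with $q\in\mathcal P_k$, and suppose that $y_f$ alternates strictly in sign at $t_0<\dots<t_k$. For small $\epsilon>0$, the outputs $y_{f\pm\epsilon}$ keep these signs and eventually have sign $\pm$. One of them has at least $k+1$ sign changes, contradicting $(V_k)$.

If $g\neq0$ has finite support, then $\rho=0$. Let $T$ be the last index with $y_1(T)\ne0$. Then $y_f(t)=0$ for $t\ge T$, and the values $y_{f\pm\epsilon}(T)=\pm\epsilon y_1(T)$ give the same contradiction. The case $g=0$ is trivial. ∎

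Define recursively
$$p_0=1,\qquad\rho_{j+1}=\rho(p_jL),\qquad p_{j+1}=(\rho_{j+1}-x)p_j.$$
Then $\rho_1\ge\rho_2\ge\dots\ge0$. If $\mathcal H_g$ is $k$-variation bounding, $k$ applications of Lemma 1 yield a sign $\sigma_k\in\{-1,1\}$ with
$$\sigma_kL(p_kx^t)\ge0\quad\text{for all }t\ge0.\tag{2}$$

**Lemma 2.** If $\mathcal H_g$ is $k$-variation bounding for infinitely many $k$, then $\rho_j\to\rho_e$, and the poles of $G$ in $|z|>\rho_e$ are among the $\rho_j$.

*Proof.* Let $\rho_\infty=\lim\rho_j$. Since $p_jG$ is analytic in $|z|>\rho_{j+1}$, the function $G$ is meromorphic in $|z|>\rho_\infty$ with poles among the $\rho_j$. Thus $\rho_e\le\rho_\infty$.

Suppose that $\rho_e<\rho_\infty$. The number of poles of $p_jG$ in $\rho_\infty\le|z|<\infty$, counted with multiplicity, is then finite and nonincreasing in $j$. Whenever (2) holds, Pringsheim's theorem makes $\rho_{k+1}$ a pole of $p_kG$, so the number drops at the next step. This cannot happen infinitely often. ∎

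### B. Orders with Bounded Ratios

Condition (2) resembles Hausdorff's condition, but its zeros move and it holds only for some $k$. The next lemma fixes the zeros and fills in the missing orders, at the cost of an error.

**Lemma 3.** Let $0<\delta<1$ and $r=1-\delta/2$. Let $\Lambda$ be a system with $\rho(\Lambda)<r$ and $|\Lambda(f)|\le M\|f\|_r$. Suppose that $p=\prod_{i=1}^n(\lambda_i-x)$ has all $\lambda_i\in[1-\delta,1]$, and that $\Lambda(px^t)\ge0$ for all $t\ge0$. Then
$$\Lambda\big((1-x)^jx^t\big)\ge-M\,16^n\delta^j,\qquad j\in(1:n),\ t\ge0.$$

*Proof.* Put $v=\delta/(1-x)$, so that $|v|\le2$ for $|x|\le r$. Then $p=(1-x)^nQ(v)$, where $Q(v)=\prod_i(1-c_iv)$ and $c_i=(1-\lambda_i)/\delta\in[0,1]$.

Let $T$ be the Taylor polynomial of degree $j-1$ of $1/Q$ at $v=0$. Its $l$-th coefficient lies between $0$ and $\binom{n+l-1}{l}$, so $T(1)\le\binom{n+j-1}{j-1}\le4^n$. Write $1-QT=v^jW$. The polynomial $W$ has degree less than $n$, and the absolute values of its coefficients sum to at most $2^n4^n$. Hence $|W(v)|\le16^n$ for $|v|\le2$. Now
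$$(1-x)^jx^t=p(x)\cdot x^t(1-x)^{j-n}T(v)+\delta^jx^tW(v).$$
The factor multiplying $p$ is analytic in $|x|<1$ with nonnegative Taylor coefficients in $x$. Thus $\Lambda$ is nonnegative on the first term. On the second, it is at least $-M16^n\delta^j$. ∎

We next adapt the Bernstein polynomial proof of Hausdorff's theorem. The new version tolerates errors, varying signs, and a lack of information near $x=1$.

**Lemma 4.** Let $0<\alpha<1/10$, let $\Lambda$ be a linear functional on $\mathbb R[x]$, and put $b_{N,j}=\binom Nj\Lambda((1-x)^jx^{N-j})$ for $j\in(0:N)$. Suppose that there are signs $s_N$ and a summable sequence $\epsilon_N$ with
$$\sum_{j\ge\alpha N}(s_Nb_{N,j})_-+\sum_{j\ge\alpha N}(s_Nb_{N+1,j})_-\le\epsilon_N,\qquad N\ge1.\tag{3}$$
If $s_N=\sigma$ infinitely often, then there is a finite measure $\nu$ on $[0,1]$ such that
$$\Lambda\big((1-x)^i\big)=\sigma\int(1-x)^i\,d\nu+O\big((10\alpha)^i\big),\qquad i\to\infty.$$

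*Proof.* Multiplication by $(1-x)+x=1$ gives, for arbitrary numbers $f_j$,
$$\sum_{j=0}^Nf_jb_{N,j}=\sum_{j=0}^{N+1}\frac{jf_{j-1}+(N+1-j)f_j}{N+1}\,b_{N+1,j}.\tag{4}$$

*Step 1: a mass bound.* Let $\phi(\xi)=(\xi-\alpha)_+$ and $m_N=\sum_j\phi(j/N)b_{N,j}$. By (4), $m_N-m_{N+1}=\sum_jd_jb_{N+1,j}$, where
$$d_j=\tfrac j{N+1}\phi\big(\tfrac{j-1}N\big)+\tfrac{N+1-j}{N+1}\phi\big(\tfrac jN\big)-\phi\big(\tfrac j{N+1}\big).$$
Convexity gives $0\le d_j\le1$, and $d_j=0$ for $j<\alpha N$. Hence (3) yields
$$-\epsilon_N\le s_Nm_{N+1}\le s_Nm_N+\epsilon_N.$$
Thus $|m_{N+1}|\le|m_N|+\epsilon_N$, and $m_N$ is bounded. Since $\sum_j\phi(j/N)|b_{N,j}|\le|m_N|+2\epsilon_N$, there is a constant $M_1$ with
$$\sum_{j\ge2\alpha N}|b_{N,j}|\le M_1\quad\text{for all }N.\tag{5}$$

*Step 2: localization.* Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,4\alpha]$ and equals $1$ on $[5\alpha,\infty)$. For $N\ge i\ge2$, let
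$$I_N(i)=\sum_j\chi\big(\tfrac jN\big)\frac{(j)_i}{(N)_i}\,b_{N,j}.$$
Then $I_i(i)=\Lambda((1-x)^i)$. By (4),
$$I_N(i)-I_{N+1}(i)=\sum_{j=i}^{N+1}\frac{(j)_i}{(N+1)_i}\,e_j\,b_{N+1,j},$$
where
$$e_j=\theta_j\chi\big(\tfrac{j-1}N\big)+(1-\theta_j)\chi\big(\tfrac jN\big)-\chi\big(\tfrac j{N+1}\big),\qquad\theta_j=\tfrac{j-i}{N+1-i}.$$
The three arguments of $\chi$ lie in an interval of length $1/N$, and $0\le\frac j{N+1}-\theta_j\le\frac i{N+1}$. Taylor expansion at $j/(N+1)$ therefore gives $|e_j|\le M_2i/N^2$, with $M_2$ depending only on $\chi$.

Moreover, $e_j\ne0$ requires $j/N>4\alpha$ and $(j-1)/N<5\alpha$. As $j\ge2$, this implies $2\alpha<j/(N+1)<10\alpha$, and hence $(j)_i/(N+1)_i\le(10\alpha)^i$. Using (5) and $\sum_{N\ge i}i/N^2\le2$, we obtain
$$\big|I_N(i)-\Lambda((1-x)^i)\big|\le2M_1M_2(10\alpha)^i,\qquad N\ge i.\tag{6}$$

*Step 3: the limit.* For $s_N=\sigma$, let $\nu_N$ be the signed measure with mass $\sigma\chi(j/N)b_{N,j}$ at $x=1-j/N$. Its total variation is at most $M_1$, and its negative part has mass at most $\epsilon_N\to0$. A subsequence thus converges weakly to a measure $\nu\ge0$. For fixed $i$, the difference $(j)_i/(N)_i-(j/N)^i$ tends to zero uniformly in $j$. Hence $I_N(i)\to\sigma\int(1-x)^id\nu$ along the subsequence, and (6) proves the claim. ∎

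Combining these lemmas gives our first main result.

**Theorem 1.** Let $g$ be a system whose Hankel operator is $k$-variation bounding for all $k$ in an infinite set $K=\{k_1<k_2<\cdots\}$ of positive integers with $\sup_jk_{j+1}/k_j<\infty$. Then:

1. $G$ continues meromorphically to $\mathbb C\setminus[0,\rho_e]$, and all its poles there lie in $(\rho_e,\infty)$.
2. If $\rho_e>0$, there are a sign $\sigma$ and a locally finite measure $\mu$ on $[0,\rho_e)$ such that, for each $a\in(0,\rho_e)$,
$$G(z)-\sigma\int_{[0,a)}\frac{d\mu(x)}{z-x}$$
extends analytically to $|z|<a$.

*Proof.* For $\rho_e=0$, this is Lemma 2. Let $\rho_e>0$ and $k_{j+1}\le Ck_j$. Choose $\sigma$ such that $\sigma_k=\sigma$ in (2) for infinitely many $k\in K$.

Fix $\alpha\in(0,1/10)$, and then $\delta\in(0,\alpha)$ with $16^{2C}\delta^\alpha\le1/4$. Scale the system so that $\rho_e=1-\delta$. By Lemma 2, there is an $m$ with $\rho_{m+1}<r:=1-\delta/2$. Put $\Lambda=p_mL$. By (1), $|\Lambda(f)|\le M\|f\|_r$ for some $M$.

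Let $k(N)$ be the least element of $K$ exceeding $N+m$, and set $s_N=\sigma_{k(N)}$. Then $s_N=\sigma$ infinitely often. For large $N$, the number $n=k(N)-m$ satisfies $N+1\le n\le2CN$. By (2), Lemma 3 applies to $s_N\Lambda$ and $p=p_{k(N)}/p_m$. It gives
$$s_N\Lambda\big((1-x)^jx^t\big)\ge-M(16^{2C}\delta^\alpha)^N\ge-M4^{-N},\qquad\alpha N\le j\le N+1.$$
Therefore (3) holds with $\epsilon_N=3M2^{-N}$ for all large $N$, and Lemma 4 supplies a measure $\nu$.

For large $|z|$, apply $\Lambda$ and $\nu$ to the expansion
$$\frac1{z-x}=\sum_{i\ge0}\frac{(-1)^i(1-x)^i}{(z-1)^{i+1}}.$$
Lemma 4 then shows that
$$p_m(z)G(z)-\sigma\int_{[0,1]}\frac{d\nu(x)}{z-x}\quad\text{extends analytically to }|z-1|>10\alpha.\tag{7}$$
In the original scale, the excluded disc has center $b=\rho_e/(1-\delta)$ and radius $10\alpha b$. It contains $[\rho_e,b]$ and shrinks to $\rho_e$ as $\alpha\to0$. Hence $G$ continues meromorphically to each of the nested domains $\mathbb C\setminus([0,\rho_e]\cup\{|z-\rho_e|\le\epsilon\})$, with poles only among the $\rho_j$. This proves the first claim.

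For the second, choose $\alpha$ so that the excluded disc misses $|z|\le a$, and read (7) in the original scale. The polynomial $p_m$ has no zeros in $|z|\le a$ and is positive on $[0,a]$. Define $d\mu_a=d\nu/p_m$ on $[0,a)$. Since $(1/p_m(z)-1/p_m(x))/(z-x)$ has a removable singularity at $z=x$, (7) shows that $G-\sigma\int d\mu_a(x)/(z-x)$ is analytic in $|z|<a$. By Stieltjes inversion, the $\mu_a$ are restrictions of one measure $\mu$. ∎

Essential singularities do occur. For $g(t)=1/t!$, every finite Hankel section is a column reversal of a totally positive Toeplitz matrix [3]. Thus $\mathcal H_g$ is variation bounding of every order, while $G(z)=e^{1/z}-1$.

### C. Orders with Unbounded Ratios

Write $L\in\mathcal S_k$ if $\mathcal H_g$ is strictly $k$-sign consistent. By Proposition 1, $\mathcal H_g$ is then strictly $(k-1)$-variation bounding. Write $L\in\mathcal D_k$ if the determinants of $H_g(t+1,k,k)$, $t\ge0$, have a common strict sign. These matrices represent the quadratic forms $L(x^tq^2)$ on $\mathcal P_k$. Clearly $\mathcal D_1=\mathcal S_1$.

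**Lemma 5.** Let $k\ge2$ and $L\in\mathcal D_k$. If $L\in\mathcal S_{k-1}$, or if $(\lambda-x)L\in\mathcal S_{k-1}$ for some real $\lambda$, then $L\in\mathcal S_k$.

*Proof.* In the first case, apply Proposition 1(4) to $H_g(1,N,k)$ and then use Proposition 2, as in [6]. In the second case, first pass to the basis $(\lambda-x),\dots,(\lambda-x)x^{k-2},1$ of $\mathcal P_k$. This multiplies all $k$-minors of $H_g(1,N,k)$ by the same nonzero constant. ∎

**Lemma 6.** Let $R(f)=\sum_{l=1}^nc_lf(\lambda_l)$ with real $c_l\ne0$ and $\lambda_1>\dots>\lambda_n>r>0$. Put $\pi_i=\prod_{l\le i}(\lambda_l-x)$. Then $\pi_iR\in\mathcal D_{n-i}$ for $0\le i<n$. Moreover, there is an $\eta>0$ such that every system $h$ with $\|h\|_r^*\le\eta$ satisfies:

1. If $0\le i<k\le n$ and $\pi_iR\in\mathcal D_{k-i}$, then $\pi_i(R+h)\in\mathcal D_{k-i}$.
2. If $k\ge n$ and $h(x^tq^2)>0$ for all $t\ge0$ and $0\ne q\in\mathcal P_k$, then $R+h\in\mathcal D_k$.

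*Proof.* The determinant for $\pi_iR$ on $\mathcal P_{n-i}$ is $\prod_{l>i}c_l\pi_i(\lambda_l)\lambda_l^t$ times a squared Vandermonde determinant. This proves the first assertion.

For item 1, let $q_{i+1},\dots,q_k$ be the Lagrange basis of $\mathcal P_{k-i}$ for $\lambda_{i+1},\dots,\lambda_k$. The relevant Hankel matrix is congruent to
$$X_t=\Big((\lambda_l\lambda_{l'})^{-t/2}R(\pi_ix^tq_lq_{l'})\Big)_{l,l'},$$
and $X_t\to\operatorname{diag}(c_l\pi_i(\lambda_l))$. So the $X_t$ and their limit form a compact set of nonsingular matrices. Adding $h$ changes an entry by at most $\eta\|\pi_iq_lq_{l'}\|_r$, uniformly in $t$. For small $\eta$, all determinants keep their strict sign.

For item 2, let $\kappa$ be the number of negative $c_l$. The form $(R+h)(x^tq^2)$ is positive definite on the $(k-\kappa)$-dimensional space of $q\in\mathcal P_k$ that vanish at the nodes with $c_l<0$. On the $\kappa$-dimensional space of $q\in\mathcal P_n$ that vanish at the other nodes,
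$$R(x^tq^2)\le r^tR(q^2)\le-c\,r^t\|q\|_r^2,$$
where $c>0$ is independent of $t$ and $k$. If $\eta<c$, the perturbed form is negative definite there. Its determinant on $\mathcal P_k$ then has sign $(-1)^\kappa$ for every $t$. ∎

The tolerance in item 2 does not depend on $k$. This lets us hide a perturbation of size $\gamma^N$ from all orders up to $N$. With $O(N)$ real poles, such a perturbation can still be very large on a smaller circle, and the orders that it may spoil fit into a gap of $K$.

**Theorem 2.** Let $K=\{k_1<k_2<\cdots\}$ be a set of positive integers with $\sup_jk_{j+1}/k_j=\infty$. There is a system whose Hankel operator is strictly $k$-variation bounding for all $k\in K$, and whose transfer function has the circle $|z|=1/4$ as natural boundary. Outside this circle, its only singularities are simple poles in $(1/4,1/2]$.

*Proof.* We use the unit circle and poles in $(1,2]$, and scale by $1/4$ at the end. Let $(\zeta_s)_{s\ge1}$ run through a countable dense set of non-real points of the unit circle, visiting each infinitely often. Put $d_s=|\operatorname{Im}\zeta_s|$ and $z_s=(1+d_s)\zeta_s$. The disc $|z-z_s|\le d_s$ misses the real axis and meets the closed unit disc only at $\zeta_s$.

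We construct systems $R_s$ as in Lemma 6, with nodes $\lambda_1>\dots>\lambda_{n_s}>1$. Each stage appends smaller nodes, so the polynomials $\pi_i$ never change. Stage $s$ introduces three requirements on a system $R$ with transfer function $G_R$:

- **(A$_s$)** $\pi_iR\in\mathcal D_{n_s-i}$ for $0\le i<n_s$.
- **(B$_s$)** $R\in\mathcal D_k$ for $n_{s-1}<k\le N_s$.
- **(C$_s$)** $\sum_{l\le l_s}|G_R^{(l)}(z_s)|\,d_s^l/l!>s$.

The integers $l_s$ and $N_s$ are chosen at stage $s$. They will satisfy $n_{s-1}<N_s<n_s$, with no $k+1$, $k\in K$, strictly between $N_s$ and $n_s$. Stage $0$ consists of $R_0(f)=f(2)$, $n_0=1$ and (A$_0$).

*The induction step.* Suppose that $R_s$ meets all requirements up to stage $s$. Choose
$$1<r_s<\min\{\lambda_{n_s},\,1+2^{-s},\,|z_1|,\dots,|z_s|\}.$$
If $\|h\|_{r_s}^*\le\eta$, the transfer function of $h$ is bounded by $\eta/(|z|-r_s)$ for $|z|>r_s$. By this bound and Lemma 6, there is an $\eta_s>0$ such that $\|h\|_{r_s}^*\le\eta_s$ preserves all these requirements for $R_s+h$, and such that Lemma 6(2) applies. For $s\ge1$, we also take $\eta_s\le\eta_{s-1}/2$.

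Fix $1<r''<r'<r=r_s$. For an integer $N\ge2$, let
$$P(f)=\frac1N\sum_{l=1}^Nf(x_l),\qquad x_l=r'+\frac{l(r-r')}N.$$
For $q\in\mathcal P_N$, Lagrange interpolation gives
$$\|q\|_r\le\Big(\frac{4r}{r-r'}\Big)^{N-1}\frac{N^{N-1}}{(N-1)!}\max_l|q(x_l)|.$$
Since $N^{N-1}/(N-1)!\le e^N$, there is a $\gamma\in(0,1)$, independent of $N$, with
$$P(x^tq^2)>\gamma^N\|x^tq^2\|_{r'},\qquad t\ge0,\ 0\ne q\in\mathcal P_N.\tag{8}$$

For $\xi\in[1,r'']$, consider the reciprocal Blaschke factor
$$\beta_\xi(z)=\frac{r'^2-\xi z}{r'(z-\xi)}.$$
It has modulus $1$ on $|z|=r'$ and modulus less than $1$ at infinity. By compactness, there is a $\theta>1$ with $|\beta_\xi|\ge\theta$ on the unit circle for all such $\xi$. Choose an integer $\ell$, independent of $N$, with $\gamma\theta^\ell\ge2$.

Let $\Phi$ be the product of the $\beta_\xi$ over $\ell N$ distinct points $\xi\in(1,r'')$. Let $E$ be the system with transfer function
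$$G_E(z)=\frac{\gamma^N}{2r'}\big(\Phi(z)-\Phi(\infty)\big).$$
It has $\ell N$ simple real poles with nonzero real residues. By (1), $\|E\|_{r'}^*\le\gamma^N$, whereas $|G_E|\ge(2^N-1)/(2r')$ on the unit circle. Set
$$h_s=\tfrac14\eta_s(P+E),\qquad R_{s+1}=R_s+h_s,\qquad N_{s+1}=N,\qquad n_{s+1}=n_s+(\ell+1)N.$$
Then $\|h_s\|_{r_s}^*\le\eta_s/2$, so the earlier requirements persist. The first assertion of Lemma 6 gives (A$_{s+1}$). Inequality (8) and Lemma 6(2) give (B$_{s+1}$).

On the unit circle, $|G_P|\le1/(r'-1)$. Hence $|G_{R_{s+1}}(\zeta_{s+1})|>s+1$ for all large $N$. All poles are real, so the Taylor series of $G_{R_{s+1}}$ at $z_{s+1}$ converges at $\zeta_{s+1}$. This gives (C$_{s+1}$) for a suitable $l_{s+1}$.

Finally, since the ratios are unbounded, we can take $N=k_j+1>n_s$ arbitrarily large with $k_{j+1}\ge(\ell+2)N$. Then $k_{j+1}>n_{s+1}$, which completes the step.

*The limit.* Let $L=R_0+\sum_sh_s$. The radii $r_s$ decrease to $1$, so
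$$\|L-R_s\|_{r_s}^*\le\sum_{s'\ge s}\eta_{s'}/2\le\eta_s.$$
Thus $L$ meets every requirement, and $G$ is meromorphic in $|z|>1$ with the simple poles $\lambda_l$.

Starting from $\pi_{n_s-1}L\in\mathcal S_1$, requirement (A$_s$) and Lemma 5 give $L\in\mathcal S_{n_s}$. By (B$_{s+1}$) and Lemma 5, $L\in\mathcal S_k$ for all $k\in(n_s:N_{s+1})$. These ranges contain $k+1$ for every $k\in K$, which proves strict variation bounding.

Each point $\zeta_s$ recurs infinitely often. By the requirements (C), the Taylor series of $G$ at $z_s$ therefore has radius at most $d_s$. The only possible singular point in the closed disc of that radius is $\zeta_s$. So the singular points are dense in the unit circle. ∎

Theorems 1 and 2 together give the gap theorem.

**Corollary 1.** For an infinite set $K=\{k_1<k_2<\cdots\}$ of positive integers, the following are equivalent:

1. $\sup_jk_{j+1}/k_j<\infty$.
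2. Every system whose Hankel operator is $k$-variation bounding for all $k\in K$ has a transfer function that continues analytically to $\mathbb C\setminus[0,\infty)$.

### D. Tempered Systems

Call a system *tempered* if $g$ differs from a finite-dimensional impulse response by $O(t^d\rho_e^t)$ for some $d$. For these systems, the gaps play no role and a full characterization is possible. Sufficiency rests on a count of negative squares that is uniform in the time shift.

**Lemma 7.** Let $\rho>0$ and $p=\prod_{i=1}^m(\lambda_i-x)$, with $m\ge1$ and all $\lambda_i\ge\rho$. Suppose that $\Lambda(pf)=\int f\,d\nu$ for all polynomials $f$, where $\nu$ is a finite measure on $[0,\rho]$ with infinite support. Then the largest dimension $\kappa$ of a subspace on which $\Lambda(q^2)$ is negative definite is at most $m$. If $\mathcal P_{k_0}$, $k_0\ge1$, contains such a subspace of dimension $\kappa$, then $\Lambda\in\mathcal D_k$ for all $k\ge k_0+m-1$.

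*Proof.* Let $B_t(q)=\Lambda(x^tq^2)$, and let $\kappa_t$ be the largest dimension of a $B_t$-negative subspace of $\mathbb R[x]$. Since $B_t(pq)=\int x^tpq^2d\nu\ge0$, we have $\kappa_t\le m$.

Let $u_t\in\mathcal P_m$ be the Hermite interpolant of $x^{-t/2}$ at $\lambda_1,\dots,\lambda_m$. The derivatives of $x^{-t/2}$ alternate in sign. Hence every term of Newton's interpolation formula, including the remainder, is nonnegative on $(0,\rho]$, and $0\le u_t\le x^{-t/2}$ there. It follows that $1-x^tu_t^2=p\,\psi_t$ for a polynomial $\psi_t$ that is nonnegative on $[0,\rho]$. Therefore
$$B_s(q)-B_{s+t}(u_tq)=\int x^sq^2\psi_t\,d\nu\ge0.\tag{9}$$
So $\kappa_s\le\kappa_{s+1}$. Also $\kappa_{s+2}\le\kappa_s$, because $B_{s+2}(q)=B_s(xq)$. Thus $\kappa_t=\kappa$ for all $t$.

Let $k\ge k_0+m-1$. By (9) with $s=0$, the space $\mathcal P_k$ contains a $B_t$-negative subspace $U$ of dimension $\kappa$. By maximality, $B_t$ is nonnegative on the $B_t$-orthogonal complement $U^\perp$, and $\mathbb R[x]=U\oplus U^\perp$.

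Suppose that $q\in\mathcal P_k$ is $B_t$-orthogonal to $\mathcal P_k$. Then $q\in U^\perp$ and $B_t(q)=0$. By the Cauchy–Schwarz inequality on $U^\perp$, $q$ is orthogonal to every polynomial, in particular to $pq$. Hence $\int x^tq^2d\nu=0$ and $q=0$. The form is thus nondegenerate on $\mathcal P_k$, and its determinant has sign $(-1)^\kappa$. ∎

**Theorem 3.** For a tempered system, the following are equivalent:

1. $\mathcal H_g$ is $k$-variation bounding for infinitely many $k$.
2. $\mathcal H_g$ is $k$-variation bounding for all sufficiently large $k$.
3. There are a sign $\sigma$, a finite measure $\nu$ on $[0,\rho_e]$, and a polynomial $p=\prod_{i=1}^m(\lambda_i-x)$ with $m\ge0$ and all $\lambda_i\ge\rho_e$, such that
$$p(z)G(z)-\sigma\int\frac{d\nu(x)}{z-x}\quad\text{is a polynomial.}$$

If these hold and $G$ is irrational, then item 2 holds in the strict sense.

*Proof.* Item 3 says that $\sigma L(pf)=\int f\,d\nu$ for all polynomials $f$. The implication 2 ⇒ 1 is trivial.

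*1 ⇒ 3.* If $\rho_e=0$, then $G$ is rational, and its poles are nonnegative by Lemma 2. Take its denominator for $p$, and $\nu=0$.

Otherwise, scale to $\rho_e=1$. Each $\rho_j>1$ is the modulus of one of the finitely many poles of $G$ in $|z|>1$. Since $\rho_j\to1$, there is a $j_0$ with $\rho_j=1$ for $j>j_0$. Put $w_j(t)=L(p_{j_0}(1-x)^jx^t)$. The sequence $w_0$ has growth rate $1$, and it is the sum of a finite-dimensional response and a polynomially bounded sequence. Hence $w_0(t)=O(t^d)$ for some integer $d\ge0$.

Let $k=j_0+n$ be a variation bounding order with $n>d$. By (2), $\sigma_kw_n\ge0$. Since $w_{j+1}(t)=w_j(t)-w_j(t+1)$, the sequences $w_{n-1},\dots,w_0$ are eventually monotone. For $d<j<n$, the limit of $w_j$ is zero, as otherwise $|w_0|$ would grow at least like $t^j$. Thus $w_j(t)=\sum_{\tau\ge t}w_{j+1}(\tau)$, and $\sigma_kw_j\ge0$ for all $d<j\le n$. Choose $\sigma$ equal to $\sigma_k$ for infinitely many such $k$. Hausdorff's theorem gives item 3 with $p=p_{j_0}(1-x)^{d+1}$.

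*3 ⇒ 2.* If $\nu$ has finite support, then $G$ is rational, say of order $n$, with nonnegative poles. For $\lambda\ge0$, the discrete Rolle theorem gives $S^-(y_q)\le S^-(y_{(\lambda-x)q})+1$. Cancelling all poles yields $S^-(y_q)\le n-1$ for every input.

If $\nu$ has infinite support, put $\pi_i=\prod_{l\le i}(\lambda_l-x)$. The forms $\int x^tq^2d\nu$ are positive definite, so $\pi_mL\in\mathcal D_k$ for all $k$. By Lemma 5, $\pi_mL\in\mathcal S_k$ for all $k$. For $i<m$, Lemma 7 applied to $\sigma\pi_iL$ gives $\pi_iL\in\mathcal D_k$ for all large $k$. Applying Lemma 5 for $i=m-1,\dots,0$ gives $L\in\mathcal S_k$ for all large $k$. ∎

### E. Long-Memory Systems

If $g$ is small compared with its own exponential rate, a single order already controls all lower ones.

**Theorem 4.** Let $\rho=\rho(L)>0$ and $g(t)/\rho^t\to0$. If $\mathcal H_g$ is $k$-variation bounding, then $\mathcal H_g$ or $-\mathcal H_g$ is $(k+1)$-positive, and hence order-preserving $k$-variation diminishing.

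*Proof.* Scale to $\rho=1$. All outputs tend to zero, so
$$y_q(t)=\sum_{\tau\ge t}y_{(1-x)q}(\tau).\tag{10}$$
If $y_q$ alternates strictly in sign at $t_0<\dots<t_s$, then so do the sums of $y_{(1-x)q}$ over $[t_0,t_1),\dots,[t_s,\infty)$. Thus $S^-(y_q)\le S^-(y_{(1-x)q})$. Together with Lemma 1, this shows that $L$ has property $(V_j)$ for every $j\le k$. In particular, we may assume $g\ge0$.

A finite-dimensional response that tends to zero does so exponentially. Hence $G$ is irrational, and $y_q\ne0$ for $q\ne0$. So $H_g(1,N,j+1)$ has full column rank for large $N$. By Propositions 1(2) and 2, $\mathcal H_g$ is $(j+1)$-sign consistent for $j\le k$. It remains to find one positive minor of each order.

Let $w_i=y_{(1-x)^i}$. By (10), none of these sequences decays exponentially, so all $\rho_i$ equal $1$. By (2) and (10), $w_0,\dots,w_k\ge0$. For $i<k$, Lemma 1 shows that $w_i$ is eventually positive and that $w_{i+1}/w_i\to0$.

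Fix $j\le k$ and choose $t_0$ with $w_j(t_0)>0$. Then choose $t_1<\dots<t_j$ successively large. Expanding each leading minor along its last row gives
$$\det\big(w_{j-b}(t_a)\big)_{a,b=0}^j>0.$$
The bases $(1-x)^j,\dots,1$ and $1,\dots,x^j$ of $\mathcal P_{j+1}$ have the same orientation. So the corresponding $(j+1)$-minor of $\mathcal H_g$ is positive. Proposition 1(3) completes the proof. ∎

## IV. EXAMPLE

Consider a semi-infinite version of the thermal chain in [6]. All capacitances and inter-node resistances equal $1$. The conductance to ambient is $\beta\in\{0,1\}$ at the first node and $1$ at the others. With heat input at the first node, the temperatures satisfy
$$\dot T=-JT+e_1u,\qquad y=T_2-0.2\,T_1,$$
where $J$ is tridiagonal on $\ell^2$, with diagonal $(1+\beta,3,3,\dots)$ and off-diagonal entries $-1$.

Let $\omega$ be the spectral measure of $J$ at $e_1$. Since $e_2=((1+\beta)I-J)e_1$, zero-order-hold sampling with step $\Delta$ gives
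$$g(t)=\int(0.8+\beta-\lambda)\,\frac{1-e^{-\lambda\Delta}}\lambda\,e^{-\lambda\Delta(t-1)}\,d\omega(\lambda).$$
The matrix $J$ is a rank-one perturbation of a constant Jacobi matrix. Its spectral measure has a positive density on $(1,5)$, and its only other part is an atom at $\lambda=1/2$ when $\beta=0$.

In both cases, $g(t)>0$ for large $t$, while $g(1)/\Delta\to-0.2$ as $\Delta\to0$. For small $\Delta$, the impulse response therefore changes sign, as in the three-node chain. At higher orders, the two cases differ completely.

*Leaking first node ($\beta=1$).* Here $\rho(L)=e^{-\Delta}$ and $g(t)e^{\Delta t}\to0$. By Theorem 4, for small $\Delta$, the Hankel operator is **not $k$-variation bounding for any $k$**. Yet each truncation to $n\ge2$ nodes has positive poles, and so is $k$-variation bounding for all $k\ge n-1$.

*Insulated first node ($\beta=0$).* Let $p=e^{-\Delta/2}-x$. This factor cancels the atom, and $0.8-\lambda<0$ on $[1,5]$. So $-pL$ is a measure with infinite support in $[0,e^{-\Delta}]$, and Theorem 3 applies.

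Lemma 7 also identifies the orders. Let $q(x)=3-(1-x)/\Delta$ and $v=(3I-J)e_1=2e_1+e_2$. As $\Delta\to0$,
$$L(q^2)/\Delta\to v^{\mathsf T}(0.8I-J)v=1.$$
For small $\Delta$, Lemma 7 thus applies to $-L$ with $m=\kappa=1$ and $k_0=2$. Since $pL\in\mathcal S_k$ for all $k$, Lemma 5 gives $L\in\mathcal S_k$ for all $k\ge2$. The Hankel operator is **strictly $k$-variation bounding for every $k\ge1$**, although it is not $0$-variation bounding.

## V. CONCLUSION

We have determined exactly which infinite sets of variation bounding orders confine the singularities of an exponentially bounded system to the nonnegative real axis: those whose consecutive ratios are bounded. For these sets, the system is a relaxation system inside its circle of meromorphy, up to a sign and an analytic term. Every other infinite set admits a stable system with a natural boundary. For tempered systems we obtained a complete characterization, and for long-memory systems variation bounding reduces to variation diminishing.

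For systems that are not tempered, Theorem 1 gives necessary conditions only. It remains open which measures $\mu$ and which infinite pole configurations can occur together.
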